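\documentclass[final,3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcosh}{arcosh}
\journal{}

\begin{document}

\begin{frontmatter}

\title{Sharp knot-independent convergence rates of preconditioned geometric iterative methods for cubic B-spline interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu, Qiu and Zhang accelerated the progressive iterative approximation (PIA) of cubic B-spline curves with an upper bidiagonal preconditioner. We study the rates that such preconditioners can guarantee on all knot vectors. The spectral radii of their five methods come arbitrarily close to $1$. After a rescaling of the superdiagonal, the worst-case spectral radii of the preconditioned Jacobi--PIA and Gauss--Seidel PIA are exactly $25^{-1/3}$ and $1/25$, and SOR with one fixed relaxation factor has spectral radius below $0.0121$. The first constant is optimal among all real upper bidiagonal preconditioners when contraction is measured in weighted maximum norms. The first two are optimal as spectral radii among those that preserve the sign pattern used in the known convergence proofs. For the analogous preconditioner with $m\ge1$ diagonals on each side of the main one, the worst-case spectral radius of the preconditioned PIA is exactly $1/\cosh(\arcosh 5+(m-1)\arcosh 2)$.
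\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Passing a spline curve through given points is a basic task of geometric modeling. A geometric iterative method (GIM) does this by repeatedly moving the control points according to the current interpolation errors, see the survey \cite{survey}. The prototype is the progressive iterative approximation (PIA), which was proved to converge for non-uniform cubic B-splines in \cite{Lin2004}.

The PIA can be slow, and it has been accelerated by weights \cite{Lu2010}, by matrix splittings and by preconditioners \cite{Liu2020}. Liu, Qiu and Zhang \cite{LQZ} proposed a particularly cheap preconditioner, which is upper bidiagonal and is never inverted. They combined it with the PIA, the weighted PIA (WPIA), the Jacobi--PIA, the Gauss--Seidel PIA (GS--PIA) and the SOR--PIA. Their analysis concerns convergence for each fixed knot vector, and the gain in speed is shown by experiments.

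The knots usually come from the data, so one would like a rate that holds for all of them. Such rates are classical when the unknowns are the first or second derivatives of the spline, because those systems are diagonally dominant \cite{deBoorBook}. The matrix for the control points, on which a GIM works, can be arbitrarily close to singular. To our knowledge, the best rate that a bidiagonal preconditioner can guarantee for this matrix has not been determined. We prove the following, with the end control points kept fixed as in \cite{LQZ}.

\begin{enumerate}
\item[(1)] Divide each superdiagonal entry of the preconditioner of \cite{LQZ} by the next diagonal entry of the collocation matrix. Then the suprema over all knot vectors of the spectral radii of the preconditioned Jacobi--PIA and GS--PIA are $25^{-1/3}$ and $1/25$. For the SOR--PIA with the fixed factor $\omega_*\approx1.00603$ the supremum is $2(\omega_*-1)$ (Theorems \ref{thm:main} and \ref{thm:sor}). Without the rescaling, none of the five methods has a knot-independent rate (Theorem \ref{thm:old}).
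\item[(2)] For the PIA, the WPIA and the Jacobi--PIA, no choice of real upper bidiagonal preconditioners and weighted maximum norms guarantees a contraction factor below $25^{-1/3}$. Among the upper bidiagonal preconditioners with the sign property of \cite[Theorem 1]{LQZ}, both $25^{-1/3}$ and $1/25$ are optimal as spectral radii (Theorem \ref{thm:lower}). Five data points suffice for these lower bounds.
\item[(3)] The same construction with $m\ge1$ diagonals on each side gives a preconditioned PIA with worst-case spectral radius $1/5$, $1/(10+6\sqrt2)$, $1/(35+24\sqrt2),\ldots$ for $m=1,2,3,\ldots$. These values are approached by a cluster of knots with spacings $1:\sqrt2:\cdots:\sqrt2:1$ (Theorem \ref{thm:band}).
\end{enumerate}

The constructions are known in linear algebra. The rescaled preconditioner is that of Gunawardena, Jain and Snyder \cite{GJS}, applied after the diagonal has been normalized. It and its wider versions are diagonal-block approximate inverses in the sense of Benson and Frederickson \cite{BF}. The relation between the Jacobi and SOR eigenvalues is Varga's \cite{Varga1959}. Our contribution is the sharp bounds over all knot vectors and the lower bounds.

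Section \ref{sec2} recalls the preconditioned GIMs. Section \ref{sec3} constructs the preconditioners and proves the bounds. Section \ref{sec4} compares them with the published spectral radii, and Section \ref{sec5} concludes.

\section{Related work}\label{sec2}

\subsection{The collocation system}

Let $\boldsymbol p_0,\ldots,\boldsymbol p_{n+1}$, $n\ge2$, be data points with parameters $t_0<\cdots<t_{n+1}$. The parameters are also the knots, and the two end knots have multiplicity four. The first two control points equal $\boldsymbol p_0$ and the last two equal $\boldsymbol p_{n+1}$. These four never move, so we eliminate them. The other $n$ control points solve
\[
B\boldsymbol x=\boldsymbol f,\qquad B=\big(N_j(t_i)\big)_{i,j=1}^n .
\]
Here $N_j$ is the cubic B-spline with knots $t_{j-2},\ldots,t_{j+2}$, and $\boldsymbol f$ is the data minus the contribution of the fixed control points. The tridiagonal matrix $B$ is the collocation matrix of \cite{LQZ} without its two unit rows and the corresponding columns. The symbol $\sup_{\boldsymbol t}$ denotes the supremum over all $n$ and all such knot vectors.

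\subsection{Preconditioned GIMs}

For a preconditioner $Q$, let $D_{QB}$ and $-L_{QB}$ be the diagonal and the strictly lower triangular part of $QB$. The preconditioned PIA, WPIA, Jacobi--PIA, GS--PIA and SOR--PIA are the iterations
\begin{equation}\label{eq:iter}
\boldsymbol x^{(k+1)}=\boldsymbol x^{(k)}+M^{-1}Q\big(\boldsymbol f-B\boldsymbol x^{(k)}\big)
\end{equation}
with, respectively,
\[
M=I,\quad \omega^{-1}I,\quad D_{QB},\quad D_{QB}-L_{QB},\quad \omega^{-1}D_{QB}-L_{QB}.
\]
The spectral radius of a method is that of $I-M^{-1}QB$. For the third and fourth methods we denote it by $\rho_{\rm J}(Q)$ and $\rho_{\rm GS}(Q)$. The last three methods do not change when the rows of $Q$ are rescaled. The choice in \cite{LQZ} is $Q=I+S$, where $S_{i,i+1}=-B_{i,i+1}$ and the other entries of $S$ vanish.

\section{Preconditioning with knot-independent rates}\label{sec3}

\subsection{Construction of the preconditioners}

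Suppose that each index $i$ is given an interval of indices $I_i\ni i$. The associated \emph{local inverse} of $B$ is the matrix $Q$ determined by
\begin{equation}\label{eq:local}
Q_{ij}=0\quad(j\notin I_i),\qquad (QB)_{ij}=\delta_{ij}\quad(j\in I_i).
\end{equation}
It exists and is unique by Lemma \ref{lem:normal} below. We write $\widehat Q$ for the local inverse with $I_i=[i,i+1]\cap[1,n]$, and $Q_m$ for the one with $I_i=[i-m,i+m]\cap[1,n]$. Explicitly,
\[
\widehat Q=D_{(I+\widehat S)B}^{-1}\,(I+\widehat S),\qquad \widehat S_{i,i+1}=-\frac{B_{i,i+1}}{B_{i+1,i+1}},
\]
where the other entries of $\widehat S$ vanish. Since $\widehat QB$ has unit diagonal, the PIA preconditioned by $\widehat Q$ is the Jacobi--PIA preconditioned by $I+\widehat S$.

\subsection{The preconditioned matrices}

Throughout, $\bar x=1-x$ and $J=\diag(1,-1,1,\ldots)$. Put $h_i=t_{i+1}-t_i$, so that $h_{-1}=h_{n+1}=0$, and
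\[
\lambda_i=\frac{h_i}{h_{i-1}+h_i}\quad(0\le i\le n+1),\qquad \lambda_{n+2}=0,\qquad \kappa_i=1-\bar\lambda_i\lambda_{i+1}.
\]
Then $\lambda_0=1$, $\lambda_{n+1}=0$ and $0<\lambda_i<1$ for $1\le i\le n$. Also $0<\kappa_i\le1$ and $\kappa_0=\kappa_n=\kappa_{n+1}=1$. Define the $n\times n$ matrix $A$ by
\begin{equation}\label{eq:A}
(A\gamma)_i=\frac{\gamma_i-\bar\lambda_{i-1}\gamma_{i-1}}{\kappa_{i-1}}+\frac{\gamma_i-\lambda_{i+1}\gamma_{i+1}}{\kappa_i}.
\end{equation}

\begin{lem}\label{lem:normal}
We have $JBJ=D_1AD_2$, where $D_1=\diag(h_{i-1}h_i\lambda_i\bar\lambda_i)$ and $D_2=\diag(h_{i-1}h_i)^{-1}$. All principal submatrices of $A$ and $B$ are nonsingular.
\end{lem}

\begin{proof}
The standard values of the cubic B-splines at the knots are
\[
N_{i+1}(t_i)=\frac{h_{i-1}^2}{(h_{i-1}+h_i)(h_{i-1}+h_i+h_{i+1})}=\frac{\bar\lambda_i^2\bar\lambda_{i+1}}{\kappa_i},
\qquad N_{i-1}(t_i)=\frac{\lambda_{i-1}\lambda_i^2}{\kappa_{i-1}}.
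\]
Since $\kappa_i=\lambda_i+\bar\lambda_i\bar\lambda_{i+1}$ and $\kappa_{i-1}=\bar\lambda_i+\lambda_{i-1}\lambda_i$, the partition of unity gives $N_i(t_i)=\lambda_i\bar\lambda_i(\kappa_{i-1}^{-1}+\kappa_i^{-1})$. The factorization now follows from $h_{i-1}\lambda_i\lambda_{i+1}=h_{i+1}\bar\lambda_i\bar\lambda_{i+1}$. Moreover, $A$ is diagonally similar to the symmetric matrix of the positive definite form
\[
x_1^2+x_n^2+\sum_{i=1}^{n-1}\kappa_i^{-1}\big(x_i^2-2\sqrt{1-\kappa_i}\,x_ix_{i+1}+x_{i+1}^2\big).\qedhere
\]
\end{proof}

For any $Q$, the diagonal similarity $D_2J$ turns $I-QB$ into
\begin{equation}\label{eq:T}
T=I-\widetilde QA,\qquad \widetilde Q=D_2JQJD_1 .
\end{equation}
It respects the splittings in \eqref{eq:iter}, and $\widetilde Q$ has the same zero pattern as $Q$. If $Q$ is a local inverse of $B$, then $\widetilde Q$ is the corresponding local inverse of $A$. We denote the strictly lower and upper parts of $T$ by $T_-$ and $T_+$. If row $i$ of $Q$ is supported in $I_i$, then
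\begin{equation}\label{eq:repr}
(A\gamma)_l=0\ \text{ for all } l\in I_i\quad\Longrightarrow\quad (T\gamma)_i=\gamma_i .
\end{equation}

Let $K_i=\kappa_i+\kappa_{i+1}$ and $\Delta_i=K_i+\kappa_{i-1}(1+\kappa_{i+1})$. The block of $A$ on $\{i,i+1\}$ has determinant $\Delta_i/(\kappa_{i-1}\kappa_i\kappa_{i+1})$. Inverting it shows that, for $Q=\widehat Q$, the only nonzero entries of $T$ are
\begin{equation}\label{eq:That}
T_{i,i-1}=\frac{K_i\bar\lambda_{i-1}}{\Delta_i}\quad(2\le i\le n),\qquad
T_{i,i+2}=\frac{\kappa_{i-1}\lambda_{i+1}\lambda_{i+2}}{\Delta_i}\quad(1\le i\le n-2).
\end{equation}
This includes the last row, where $I_n=\{n\}$ and $T_{n,n-1}=\bar\lambda_{n-1}/(1+\kappa_{n-1})$. Consequently
\begin{equation}\label{eq:cyc}
\diag(\sigma^{-i})\,T\,\diag(\sigma^{i})=\sigma^{-1}T_-+\sigma^2T_+\qquad(\sigma\in\mathbb C\setminus\{0\}).
\end{equation}

\subsection{Convergence analysis}

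We first collect the definitions and auxiliary results.

\begin{definition}\label{def:sign}
For a vector $w>0$, the weighted maximum norm is $\|x\|_w=\max_i|x_i|/w_i$. The induced matrix norm is $\|C\|_w=\max_i\sum_j|C_{ij}|w_j/w_i$. A preconditioner $Q$ is called sign-preserving if $JQBJ$ has positive diagonal entries and nonpositive off-diagonal entries.
\end{definition}

The preconditioner $I+S$ is sign-preserving by \cite[Theorem 1(i),(ii)]{LQZ}, and the proofs by regular splittings in that paper rest on this property. By \eqref{eq:That}, $\widehat Q$ is sign-preserving too.

\begin{lem}[\cite{HJ,FJ}]\label{lem:std}
If $C$ is a nonnegative square matrix, then $\rho(C)=\inf_{w>0}\|C\|_w$. A square product of nonnegative bidiagonal matrices, which may be rectangular, is totally nonnegative. Its eigenvalues are therefore real and nonnegative.
\end{lem}

The next lemma describes the extremal knots.

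\begin{lem}\label{lem:ex}
Let $n=3$ and $(h_0,h_1,h_2,h_3)=(\ell,1,1,\ell)$. Put $\delta=1/(\ell+1)$, $b=3+\delta$ and $c=5+8/\ell$. Then rows $1,2$ of $A$ annihilate $\psi=(1,b,c)^T$, rows $2,3$ annihilate $\phi=(c,b,1)^T$, and $\rho_{\rm J}(\widehat Q)=c^{-2/3}$.
\end{lem}

\begin{proof}
Here $(\lambda_1,\lambda_2,\lambda_3)=(\delta,\frac12,\bar\delta)$, so that
\[
(1+\delta)A=\begin{pmatrix}b&-1&0\\-2\bar\delta&4&-2\bar\delta\\0&-1&b\end{pmatrix},\qquad 2b=\bar\delta(1+c).
\]
This gives the first two claims. By \eqref{eq:repr}, the nonzero entries of $T$ are $T_{13}=1/c$, $T_{21}=b/c$ and $T_{32}=1/b$. Hence $T^3=c^{-2}I$.
\end{proof}

The upper bound rests on an inequality between three consecutive numbers $\lambda_i$. Define
\begin{gather*}
\kappa(x,y)=1-\bar xy,\qquad Z(x,y)=\bar x+2\kappa(x,y),\\
E(x,y)=\bar x\,(3\bar y^2+2\bar yy+14y^2)+x\,(\bar yy+2y^2).
\end{gather*}
On $[0,1]^2$ we have $Z\ge1$ and $E\ge0$.

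\begin{lem}\label{lem:poly}
Let $x,y,z\in[0,1]$, $K=\kappa(x,y)+\kappa(y,z)$ and $V=2K+y$. Then
\begin{enumerate}
\item[\emph{(i)}] $\Psi:=VZ(x,y)-KxE(x,y)\ge0$;
\item[\emph{(ii)}] $\Phi:=Z(y,z)\,\Psi+\bar y\,\big(V\kappa(x,y)E(y,z)-25\big)\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Since $Z(x,y)-K=\bar x\bar y+\bar yz\ge0$, we have $\Psi\ge K\big(2Z(x,y)+y-xE(x,y)\big)$. The bracket is concave in $y$. It equals $4+2\bar x-3x\bar x>0$ at $y=0$ and $3(1-2x)^2$ at $y=1$.

(ii) By continuity we may assume $x,y,z\in(0,1)$. Put $X=x/\bar x$, $W=y/\bar y$ and $R=\bar z/z$. We record a polynomial in $X,W$ as an array whose entry in row $i$ and column $j$, both counted from $0$, is the coefficient of $X^iW^j$. Expansion gives
\[
\Phi=\bar x^3\bar y^4z^3\,\big(P_0+P_1R+P_2R^2+P_3R^3\big),
\]
where
\begin{align*}
P_0&=\begin{bmatrix}9&0&-21&6&6\\22&44&-23&3&0\\20&93&54&14&-18\\7&52&63&31&12\end{bmatrix},&
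P_1&=\begin{bmatrix}21&-26&-26&28&18\\33&-38&-72&-12&0\\21&22&29&-12&-54\\9&49&98&94&36\end{bmatrix},\\
P_2&=\begin{bmatrix}5&5&18&38&18\\-40&-33&-35&-30&0\\-62&-54&9&-58&-54\\-17&5&87&100&36\end{bmatrix},&
P_3&=\begin{bmatrix}23&33&23&16&6\\39&85&16&-15&0\\27&83&38&-32&-18\\11&40&54&37&12\end{bmatrix}.
\end{align*}
Set
\begin{gather*}
S_0=P_0,\qquad S_1=3P_0+P_1,\qquad S_2=3P_0+2P_1+P_2,\\
S_3=P_1+2P_2+3P_3,\qquad S_4=P_2+3P_3,\qquad S_5=P_3 .
\end{gather*}
The cubic $\sum_lP_lR^l$ is equal to each of
\begin{gather*}
S_0(1-R)^3+S_1R(1-R)^2+S_2R^2(1-R)+\tfrac13(S_2+S_3)R^3,\\
S_5(R-1)^3+S_4(R-1)^2+S_3(R-1)+\tfrac13(S_2+S_3).
\end{gather*}
Using the first form for $R\le1$ and the second for $R\ge1$, it suffices to show that every $S_l$ is nonnegative for $X,W>0$.

Let $\Gamma=W-XW-1$ and $U_a=6(1+2X)W^2(W-XW-a)^2$. The following polynomials are nonnegative for $X,W>0$:
\begin{align*}
\Sigma_0&=U_1+3W(1+7X)\Gamma^2+(9+15W)(W-1)^2,\\
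\Sigma_1&=6U_1+57XW\Gamma^2+\tfrac95(6W-5-5X-5XW)^2+\tfrac{16}5W(6W-5)^2,\\
\Sigma_2&=12U_1+20W^2(2-3X)^2+8(4W-3-X-XW)^2\\
&\qquad+16W(4W-3)^2+23XW(2W-1-2X-4XW)^2,\\
\Sigma_3&=12U_0+2X(3-2X)^2+(47+150W)W^2(1-X)^2+100XW^3(1-2X)^2,\\
\Sigma_4&=6U_0+86W^3(1-X)^2+21XW^3(2-3X)^2,\\
\Sigma_5&=U_{1/2}+(22+34X)W^3(1-X)^2 .
\end{align*}
In $S_l-\Sigma_l$ the terms with $W^4$ cancel. For $l=0,\ldots,5$, in this order, the remaining coefficients are
\begin{gather*}
\begin{bmatrix}0&0&0&0\\22&23&1&0\\20&93&12&29\\7&52&63&10\end{bmatrix},\quad
\begin{bmatrix}3&2&\frac{11}5&\frac{14}5\\9&55&9&12\\36&211&32&0\\30&205&287&130\end{bmatrix},\quad
\begin{bmatrix}2&1&7&0\\44&16&4&7\\32&161&41&40\\22&167&104&13\end{bmatrix},\\
\begin{bmatrix}100&83&32&2\\52&151&0&83\\2&163&114&26\\0&179&434&5\end{bmatrix},\quad
\begin{bmatrix}74&104&87&0\\77&222&13&13\\19&195&123&12\\16&125&249&22\end{bmatrix},\quad
\begin{bmatrix}23&33&\frac{43}2&0\\39&85&13&1\\27&83&38&2\\11&40&54&3\end{bmatrix}.
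\end{gather*}
They are all nonnegative, which proves (ii).
\end{proof}

\begin{theorem}\label{thm:main}
For every knot vector, $\rho_{\rm GS}(\widehat Q)=\rho_{\rm J}(\widehat Q)^3\le1/25$. Moreover,
\[
\sup_{\boldsymbol t}\rho_{\rm J}(\widehat Q)=25^{-1/3},\qquad \sup_{\boldsymbol t}\rho_{\rm GS}(\widehat Q)=\frac1{25}.
\]
\end{theorem}

\begin{proof}
Let $T$ be given by \eqref{eq:That}. We construct, from right to left, a vector $w>0$ with $(T_-+25T_+)w\le w$.

Put $G_{n+2}=0$ and $G_{n+1}=1$. Whenever $G_i$ has been defined, put
\[
Y_i=Z(\lambda_{i-1},\lambda_i)+\kappa_{i-1}G_i .
\]
For $i=n,\ldots,1$, define $G_i$ by
\begin{equation}\label{eq:G}
K_i\lambda_iG_i=\bar\lambda_i\Big(2K_i+\lambda_{i+1}-\frac{25\bar\lambda_{i+1}}{Y_{i+1}Y_{i+2}}\Big).
\end{equation}
We prove by downward induction that
\begin{equation}\label{eq:inv}
G_iY_{i+1}\ge\bar\lambda_iE(\lambda_i,\lambda_{i+1})\qquad(1\le i\le n+1).
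\end{equation}
At each step this gives $G_i\ge0$ and $Y_i\ge Z(\lambda_{i-1},\lambda_i)\ge1$, so the recursion can continue.

For $i=n+1$ both sides of \eqref{eq:inv} equal $3$. Let $i\le n$, and use the notation of Lemma \ref{lem:poly} with $(x,y,z)=(\lambda_i,\lambda_{i+1},\lambda_{i+2})$. The induction hypothesis gives
\[
Y_{i+2}\ge Z(y,z),\qquad Y_{i+1}\ge Z(x,y)+\frac{\kappa(x,y)\,\bar y\,E(y,z)}{Y_{i+2}} .
\]
Hence, by \eqref{eq:G},
\[
Kx\Big(\frac{G_iY_{i+1}}{\bar x}-E(x,y)\Big)
=VY_{i+1}-\frac{25\bar y}{Y_{i+2}}-KxE(x,y)
\ge\Psi+\frac{\bar y\big(V\kappa(x,y)E(y,z)-25\big)}{Y_{i+2}} .
\]
The right-hand side is an affine function of $1/Y_{i+2}\in[0,1/Z(y,z)]$. Its values at the two ends of this interval are $\Psi$ and $\Phi/Z(y,z)$. Both are nonnegative by Lemma \ref{lem:poly}, and \eqref{eq:inv} follows.

Now define $w>0$ by $w_n=1$ and $\bar\lambda_{i-1}w_{i-1}=\lambda_iY_iw_i$ for $2\le i\le n$. By \eqref{eq:That},
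\[
\Delta_i\,\frac{\big((T_-+25T_+)w\big)_i}{w_i}\le K_i\lambda_iY_i+\frac{25\kappa_{i-1}\bar\lambda_i\bar\lambda_{i+1}}{Y_{i+1}Y_{i+2}} .
\]
This is an equality except near the ends, where a term on the left is absent. Substitute $\lambda_iY_i=1-\kappa_{i-1}+\kappa_{i-1}\lambda_i(2+G_i)$ and use \eqref{eq:G}. The right-hand side becomes
\[
K_i(1-\kappa_{i-1})+\kappa_{i-1}(2K_i+\bar\lambda_i\lambda_{i+1})=K_i+\kappa_{i-1}(1+\kappa_{i+1})=\Delta_i .
\]
Thus $\rho(T_-+25T_+)\le1$. By \eqref{eq:cyc}, $T_-+25T_+$ is similar to $25^{1/3}T$. Therefore $\rho_{\rm J}(\widehat Q)=\rho(T)\le25^{-1/3}$.

A number $\eta\ne0$ is an eigenvalue of the SOR iteration matrix if and only if $(\eta+\omega-1)I-\omega(\eta T_-+T_+)$ is singular. By \eqref{eq:cyc}, $\eta T_-+T_+$ is similar to $\sigma^{-2}T$ for each of the three roots of $\sigma^3=1/\eta$. So the condition is Varga's relation \cite{Varga1959},
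\begin{equation}\label{eq:varga}
(\eta+\omega-1)^3=\omega^3\eta^2\mu^3\quad\text{for some eigenvalue $\mu$ of $T$}.
\end{equation}
For $\omega=1$ it gives $\rho_{\rm GS}(\widehat Q)=\rho(T)^3$. Letting $\ell\to\infty$ in Lemma \ref{lem:ex} shows that both bounds are sharp.
\end{proof}

In the experiments of \cite{LQZ}, the preconditioned SOR--PIA is slowed down by the eigenvalue computation needed for $\omega$. With $\widehat Q$ one fixed factor serves all knot vectors.

\begin{theorem}\label{thm:sor}
Let $\omega_*\approx1.00603$ be the root of $4\omega^3=675(\omega-1)$ in $(1,\frac32)$. For the SOR--PIA with $Q=\widehat Q$ and $\omega=\omega_*$, the supremum of the spectral radius over all knot vectors is $2(\omega_*-1)<0.0121$.
\end{theorem}

\begin{proof}
Group the indices by their residues modulo $3$. By \eqref{eq:That}, $T^3$ is then block diagonal, and each block is a product of three nonnegative bidiagonal matrices. (For $n=2$ it is zero.) By Lemma \ref{lem:std} and Theorem \ref{thm:main}, every eigenvalue $\mu$ of $T$ satisfies $\mu^3\in[0,1/25]$. With $\eta=(\omega_*-1)\zeta$, relation \eqref{eq:varga} becomes
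\[
(\zeta+1)^3-q\zeta^2=0,\qquad q=\tfrac{675}{4}\mu^3\in\big[0,\tfrac{27}4\big].
\]
The left-hand side is nonpositive at $-1$ and nonnegative at $-\frac14$, so it has a root $-a$ with $a\in[\frac14,1]$. The remaining factor is $\zeta^2+(3a-1)a^{-2}\zeta+a^{-1}$, whose discriminant is $(1-a)^2(1-4a)a^{-4}\le0$. Its roots therefore have modulus $a^{-1/2}\le2$. This proves the bound. For the knots of Lemma \ref{lem:ex}, $q\to27/4$ as $\ell\to\infty$, and two roots tend to $2$.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{thm:old}
Let $n=2$, $(h_0,h_1,h_2)=(\ell,1,\ell)$ and $Q=I+S$. For each of the five methods \eqref{eq:iter}, with any real $\omega=\omega(\ell)\ne0$, the lower limit of the spectral radius as $\ell\to\infty$ is at least $1$.
\end{theorem}

\begin{proof}
All four entries of $B$ tend to $\frac12$. Hence $QB$ tends to $\left(\begin{smallmatrix}1/4&1/4\\1/2&1/2\end{smallmatrix}\right)$, which is singular and has positive diagonal. Suppose that the spectral radii stay below some $\theta<1$ along a sequence $\ell\to\infty$. Then $\omega$, where it occurs, is bounded, as the trace of the iteration matrix shows for the WPIA and its determinant $(1-\omega)^2$ shows for the SOR--PIA. Along a subsequence $M^{-1}$ converges, and the limit of $I-M^{-1}QB$ has the eigenvalue $1$. This contradicts the continuity of the spectral radius.
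\end{proof}

In the next theorem the preconditioner and the weights may depend on all the knots in any way.

\begin{theorem}\label{thm:lower}
Take the knots of Lemma \ref{lem:ex}, so that $c=5+8/\ell$, and let $Q$ be any real upper bidiagonal matrix.
\begin{enumerate}
\item[\emph{(i)}] For every $w>0$, $\|I-QB\|_w\ge c^{-2/3}$.
\item[\emph{(ii)}] If $Q$ is sign-preserving, then $\rho_{\rm J}(Q)\ge c^{-2/3}$ and $\rho_{\rm GS}(Q)\ge c^{-2}$.
\end{enumerate}
Consequently,
\[
\sup_{\boldsymbol t}\inf_{Q,\,w}\|I-QB\|_w=25^{-1/3},\qquad
\sup_{\boldsymbol t}\inf_{Q}\rho_{\rm J}(Q)=25^{-1/3},\qquad
\sup_{\boldsymbol t}\inf_{Q}\rho_{\rm GS}(Q)=\frac1{25},
\]
where $Q$ runs over all real upper bidiagonal matrices in the first formula, and over the sign-preserving ones in the other two.
\end{theorem}

\begin{proof}
A diagonal similarity only changes the weights, so we work with $T$ from \eqref{eq:T}. Suppose that $\alpha\ge1$, $\beta>1$ and $w>0$ satisfy
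\begin{equation}\label{eq:ab}
\alpha\sum_{j<i}|T_{ij}|w_j+\beta\sum_{j\ge i}|T_{ij}|w_j\le w_i\qquad(i=1,2,3).
\end{equation}
We claim that $\alpha^2\beta\le c^2$.

Put $r_j=w_j/\phi_j$. By \eqref{eq:repr}, $\sum_j|T_{ij}|\phi_j\ge\phi_i$ for $i=2,3$. Since $T_{31}=0$, the third inequality in \eqref{eq:ab} gives $r_3\ge\min(\alpha r_2,\beta r_3)$, and so $r_3\ge\alpha r_2$. The second gives $r_2\ge\min(\alpha r_1,\beta r_2,\beta r_3)$. The last two terms exceed $r_2$, so $r_2\ge\alpha r_1$.

For the first row, \eqref{eq:repr} gives $\sum_j|T_{1j}|\psi_j\ge1$. Hence $w_1\ge\beta\min(w_1,w_2/b,w_3/c)$, and therefore
\[
cr_1\ge\beta\min(r_2,r_3/c)\ge\beta r_1\min(\alpha,\alpha^2/c).
\]
Thus $\alpha^2\beta\le c^2$ or $\alpha\beta\le c$. The second alternative implies the first, which proves the claim.

If $\|T\|_w<\theta<1$, then \eqref{eq:ab} holds with $\alpha=\beta=1/\theta$, so $\theta\ge c^{-2/3}$. This proves (i).

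For (ii), rescale the rows of $Q$ so that $QB$ has unit diagonal. Then $T=T_-+T_+\ge0$, and the bound for $\rho_{\rm J}(Q)=\rho(T)$ follows from (i) and Lemma \ref{lem:std}. The Gauss--Seidel matrix is $C=(I-T_-)^{-1}T_+\ge0$. Suppose that $\rho(C)<\theta<1$. Then $w=(I-C/\theta)^{-1}(I-T_-)^{-1}\mathbf 1$ is positive and satisfies $(I-T_--T_+/\theta)w=\mathbf 1$. So \eqref{eq:ab} holds with $\alpha=1$ and $\beta=1/\theta$, whence $\theta\ge c^{-2}$.

Letting $\ell\to\infty$ gives the lower bounds in the three formulas. The upper bounds follow from Theorem \ref{thm:main} and Lemma \ref{lem:std}, with $Q=\widehat Q$.
\end{proof}

\begin{remark}\label{rem:sign}
Part (i) covers the WPIA and the Jacobi--PIA, because $\omega$ and $D_{QB}^{-1}$ can be absorbed in $Q$. The sign condition cannot be dropped from the bound for $\rho_{\rm GS}$. Indeed, keep the last two rows of $\widehat Q$, and let the first row of $\widetilde Q$ be $(1,b/(4b-2\bar\delta),0)$. In the coordinates \eqref{eq:T}, one sweep turns any error into a multiple of $\phi$, and the next sweep annihilates it.
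\end{remark}

\subsection{Preconditioners with more diagonals}

The following proof uses the recurrence of Birkhoff and de Boor for cubic splines that vanish at all knots, see \cite{deBoor1976}. The inequality for $2\times2$ matrices in its second step is a form of the submultiplicativity of Birkhoff's contraction coefficient \cite{Birkhoff}.

\begin{theorem}\label{thm:band}
For $m\ge1$ let $c_m=\cosh\big(\arcosh5+(m-1)\arcosh2\big)$. Then
\[
\sup_{\boldsymbol t}\rho(I-Q_mB)=\frac1{c_m}.
\]
\end{theorem}

\begin{proof}
Let $T$ be the matrix \eqref{eq:T} for $Q_m$. By \eqref{eq:local}, $T_{ij}=0$ unless $|i-j|=m+1$. Fix $i\ge1$ and $j=i+m+1\le n$. In the first two steps we show that
\begin{equation}\label{eq:pair}
T_{ij}>0,\qquad T_{ji}>0,\qquad T_{ij}T_{ji}\le\bar\lambda_i\lambda_j/c_m^2 .
\end{equation}

\emph{Step 1: reduction to the knots between $t_i$ and $t_j$.} Put $g_l=1/h_l$, and consider solutions of
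\begin{equation}\label{eq:rec}
v_{l+1}=v_l+h_ld_l,\qquad d_l=d_{l-1}+(g_{l-1}+g_l)v_l .
\end{equation}
Set $\gamma_l=d_{l-1}+g_lv_l=d_l-g_{l-1}v_l$. Substitution gives
\[
\lambda_{l+1}\gamma_{l+1}-\gamma_l=\kappa_l(d_l-d_{l-1}),\qquad
\gamma_l-\bar\lambda_{l-1}\gamma_{l-1}=\kappa_{l-1}(d_l-d_{l-1}).
\]
The first identity holds for $1\le l<n$. The second holds for $2\le l\le n$, and also for $l=1$ if $v_0=0$. By \eqref{eq:A}, $(A\gamma)_l=0$ whenever both hold.

If $s=i-m-1\ge1$, start the recurrence with $v_s=1$ and $d_s=g_{s-1}$, so that $\gamma_s=0$. Otherwise start with $v_0=0$ and $d_0=1$. In both cases all later $v_l$ and $d_l$ are positive, and \eqref{eq:repr} gives $T_{ij}=\gamma_i/\gamma_j>0$. Since $v_i\ge h_{i-1}d_{i-1}$ and $v_j\ge h_{j-1}d_{j-1}$, we have
\[
d_i\ge\gamma_i,\qquad g_iv_{i+1}=d_{i-1}+g_{i-1}v_i+2g_iv_i\ge2\gamma_i,\qquad \gamma_j\ge d_{j-1}/\lambda_j .
\]
Let $\Lambda=\Lambda(h_i,\ldots,h_{j-1})$ be the value of $d_{j-1}$ that \eqref{eq:rec} produces from $d_i=1$ and $v_{i+1}=2h_i$. The recurrence has positive coefficients, so $d_{j-1}\ge\Lambda\gamma_i$ and $T_{ij}\le\lambda_j/\Lambda$. Reversing the order of the knots interchanges $\lambda$ and $\bar\lambda$. It gives $0<T_{ji}\le\bar\lambda_i/\Lambda'$, where $\Lambda'=\Lambda(h_{j-1},\ldots,h_i)$.

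\emph{Step 2: the inequality $\Lambda\Lambda'\ge c_m^2$.} Put $u_l=d_l-g_lv_l=d_{l-1}+g_{l-1}v_l$. Then \eqref{eq:rec} reads
\[
\binom{u_{l+1}}{v_{l+1}}=H(h_l)\binom{u_l}{v_l},\qquad H(h)=\begin{pmatrix}2&3/h\\h&2\end{pmatrix}.
\]
The map $(d_i,-u_i)\mapsto(d_{j-1},u_j)$ therefore has the matrix
\[
F=\begin{pmatrix}1&g_{j-1}\\2&3g_{j-1}\end{pmatrix}H(h_{j-2})\cdots H(h_{i+1})\begin{pmatrix}3&1\\2h_i&h_i\end{pmatrix},
\]
with $m-1$ middle factors. The initial values that define $\Lambda$ are equivalent to $d_i=1$, $u_i=0$, so $\Lambda=F_{11}$. Reversal of the knots preserves \eqref{eq:rec} if the sign of $v$ is changed, and it leaves $u$ and $d$ unchanged. So $\Lambda'$ is the value of $d_i$ when $d_{j-1}=1$ and $u_j=0$, that is, $\Lambda'=F_{22}/\det F$.

For a $2\times2$ matrix $C$ with positive entries and positive determinant, define $\tau(C)>0$ by
\[
\cosh^2\tau(C)=\frac{C_{11}C_{22}}{\det C},\qquad\text{so that}\quad \sinh^2\tau(C)=\frac{C_{12}C_{21}}{\det C}.
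\]
For two such matrices, the Cauchy--Schwarz inequality gives
\[
\sqrt{(CC')_{11}(CC')_{22}}\ge\sqrt{C_{11}C_{22}C'_{11}C'_{22}}+\sqrt{C_{12}C_{21}C'_{12}C'_{21}},
\]
which says that $\tau(CC')\ge\tau(C)+\tau(C')$. Each middle factor of $F$ has $\cosh\tau=2$. Each outer factor has $\cosh^2\tau=3$, that is, $\cosh2\tau=5$. Hence $\Lambda\Lambda'=\cosh^2\tau(F)\ge c_m^2$, and \eqref{eq:pair} is proved.

\emph{Step 3: the upper bound.} The matrix $T$ splits into tridiagonal blocks, one for each residue modulo $m+1$. It is thus diagonally similar to the symmetric matrix with entries $\sqrt{T_{ij}T_{ji}}$. By \eqref{eq:pair}, the absolute value of the quadratic form of that matrix is at most
\[
\frac1{c_m}\sum_{j=i+m+1}\big(\bar\lambda_ix_i^2+\lambda_jx_j^2\big)\le\frac1{c_m}\sum_ix_i^2 .
\]

\emph{Step 4: sharpness.} Take $n=m+2$ and
\[
(h_0,\ldots,h_n)=\big(\ell,\tfrac1{\sqrt2},\underbrace{1,\ldots,1}_{m-1},\tfrac1{\sqrt2},\ell\big).
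\]
The only nonzero entries of $T$ are $T_{1n}=T_{n1}=\gamma_1/\gamma_n$, where we may take $v_0=0$ and $v_1=h_1$. As $\ell\to\infty$, we have $\gamma_1\to1$, $d_1\to1$, $v_2\to2h_1$ and $\gamma_n-d_{n-1}\to0$. Hence $\rho(T)\to1/\Lambda$. With $\vartheta=(m-1)\arcosh2$,
\[
\Lambda=\begin{pmatrix}1&\sqrt2\end{pmatrix}
\begin{pmatrix}\cosh\vartheta&\sqrt3\sinh\vartheta\\ \frac1{\sqrt3}\sinh\vartheta&\cosh\vartheta\end{pmatrix}
\binom{3}{\sqrt2}=5\cosh\vartheta+2\sqrt6\sinh\vartheta=c_m .\qedhere
\]
\end{proof}

\section{Numerical comparison}\label{sec4}

Table \ref{tab1} sets the proved bounds beside the spectral radii reported in \cite[Table 1]{LQZ} for six test curves. No new experiments are involved. For each method, the bound that $\widehat Q$ guarantees on every knot vector is below the smallest value reported for $I+S$.

\begin{table}[ht]
\centering
\caption{Reported spectral radii for $I+S$, and worst-case spectral radii for $\widehat Q$ (rounded up).}
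\label{tab1}
\begin{tabular}{lcl}
\toprule
Preconditioned method & $I+S$, test curves of \cite{LQZ} & $\widehat Q$, all knot vectors\\
\midrule
PIA & $0.6070$--$0.9541$ & $0.3420$\\
WPIA & $0.4357$--$0.9122$ & $0.3420$ \ ($\omega=1$)\\
Jacobi--PIA & $0.3844$--$0.8762$ & $0.3420$\\
GS--PIA & $0.1204$--$0.7676$ & $0.0400$\\
SOR--PIA & $0.0498$--$0.3931$ & $0.0121$ \ ($\omega=\omega_*$)\\
\bottomrule
\end{tabular}
\end{table}

Forming $\widehat Q$ takes $O(n)$ operations. The work per iteration does not increase, since $\widehat QB$ has three nonzero diagonals and $(I+S)B$ has four.

All entries of the table are asymptotic rates. The iteration matrices are not normal, and the weights in our proofs depend on the knots. We do not claim that the unweighted interpolation error falls by these factors from the first iteration.

\section{Conclusions}\label{sec5}

A rescaling of the preconditioner of Liu, Qiu and Zhang gives the Jacobi--PIA and the GS--PIA the worst-case spectral radii $25^{-1/3}$ and $1/25$. Both are approached when three equally spaced knots coalesce. They cannot be improved by sign-preserving upper bidiagonal preconditioners, and the first cannot be improved in weighted maximum norms by any real upper bidiagonal preconditioner. For the SOR--PIA with $\widehat Q$ and $\omega_*$, and for the PIA with the wider local inverses $Q_m$, we have also found the exact worst-case spectral radii. We make no claim of optimality among other preconditioners in these two cases.

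\end{document}
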